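# Limits of neural tree learning: a cube-root trade-off for stochastic approximation of equiprobable partitions

Claude

*Autonomous unpublished manuscript*

Abstract— **Martinez's neural tree learns $N$ equiprobable cells with $N-1$ stored weights, few of which are changed by any one sample. This paper determines what that economy costs in accuracy. We consider stable, root-$n$ consistent stochastic approximation rules with a deterministic learning rate, which change at most $s$ stored numbers per sample and have $m$ spare registers. Let $\rho\ge1$ be the factor by which the expected entropy deficit after $n$ samples asymptotically exceeds the batch value $(N-1)/2n$. For every tree and every continuous positive density on a compact interval, we prove $\rho^3s^4(m+1)\ge cN$. On balanced trees, rules tuned to the density show that this is sharp up to an absolute constant, for all $s$ and $m$. In every input dimension, the best worst-case factor with one write and no spare register is of order $N^{1/3}$.**

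## I. Introduction

The neural tree of Martinez [1] divides $\mathbb R^k$ into cells $S_1,\dots,S_N$ by axis-parallel cuts. Each internal node $i$ stores the position $w_i$ of its cut. Let $L(i)$ and $R(i)$ be the regions of its two subtrees, which have $n_l(i)$ and $n_r(i)$ leaves. On the arrival of the $n$th sample, the weights are updated by

$$\Delta w_i=\eta_n\left(\frac{\mathbb 1_{R(i)}}{n_r(i)}-\frac{\mathbb 1_{L(i)}}{n_l(i)}\right).\tag{1}$$

The aim is to make the cell probabilities $P_l(w)$ equal, that is, to remove the entropy deficit

$$D(w)=\ln N+\sum_lP_l(w)\ln P_l(w).$$

The density on $S_l$ is then estimated by $1/(N\operatorname{vol}S_l)$. The deficit is exactly the Kullback–Leibler loss of this estimate in excess of the best histogram on the same cells. Rule (1) is attractive because it stores only $N-1$ numbers and, on a balanced tree, changes only $\log_2N$ of them per sample. Its on-line entropy is assessed in [1] by simulation. We ask how much better any rule with such resources could be.

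The classical theory of stochastic approximation [2, 3] expresses the limiting covariance through a Lyapunov equation and gives a Cramér–Rao type lower bound. Here that bound is $\mathbf ED\approx(N-1)/2n$, the value reached in one dimension by the sample quantiles. It can be attained with a full gain matrix [3], which changes every weight, or by iterate averaging [4, 5], which doubles the storage. Incremental rules for equiprobable quantizers and quantiles have been developed in [6, 7, 8]. Space and update time have been studied for quantile sketches [9, 10], under a worst-case rank error criterion. Lower bounds for learners with few bits of memory [11], or with few finite-precision weight updates [12], rest on counting information and do not apply to real-valued registers. The closest idea known to us comes from control. Bamieh *et al.* [13] show that local, spatially invariant feedback of bounded effort cannot keep a long string of vehicles coherent. We know of no earlier bound beyond Cramér–Rao for quantile learning with sparse updates.

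We prove such a bound and match it. For scalar input, a balanced tree and the rules defined in Section II, the smallest possible ratio to the batch deficit is of order

$$1+\left(\frac{N}{s^4(m+1)}\right)^{1/3}.$$

Thus, without spare memory, order $N^{1/4}$ writes per sample are necessary and sufficient for a bounded ratio. With a bounded number of writes, order $N$ spare registers are necessary and sufficient. The lower bound assumes no spatial invariance, no restriction on what the rule reads, and no prescribed limit on its gains.

A heuristic explains the exponent. A typical quantile is known only to within $n^{-1/2}$, so its cut must travel that far between times $n$ and $2n$. With gain $\lambda/n$, this requires a local imbalance of order $1/(\lambda\sqrt n)$ to push it. The same gain creates a random imbalance of order $\sqrt{\lambda/(Nn)}$. The two are equal at $\lambda=N^{1/3}$.

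## II. Rule definition and efficiency

Fix a tree with $N\ge2$ leaves and an axis at each internal node. A density $p$ is called *regular* if it is continuous and positive on a compact box and zero outside it. Placing the cuts from the root downward gives a unique equiprobable weight vector $w^*$. Near $w^*$, the $P_l$ are continuously differentiable. Up to sign, $\partial P_l/\partial w_i$ is the integral of $p$ over the face of $S_l$ that lies on cut $i$.

Let $\mathcal V\subset\mathbb R^N$ be the space of vectors with zero sum, and put

$$b(w)=\sqrt N\,\big(P_l(w)-1/N\big)_l,\qquad \xi(x)=\sqrt N\,\big(\mathbb 1_{S_l(w^*)}(x)-1/N\big)_l .$$

Then $2D=(1+o(1))|b|^2$ near $w^*$, and $\xi$ has mean zero and identity covariance on $\mathcal V$. Let $A:\mathbb R^{N-1}\to\mathcal V$ be the derivative of $b$ at $w^*$. A nonzero displacement changes $P(L(i))$ to first order at a highest node $i$ that it moves. Hence $A$ is invertible, and we write $K=A^{-1}$.

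A *rule* has a state $\theta\in\mathbb R^{N-1+m}$, made of the weights and $m$ spare registers. From a fixed initial state it runs

$$\theta_{n+1}=\theta_n+\eta_n\,\phi(\theta_n,x_n,\omega_n).\tag{2}$$

The $x_n$ are i.i.d. with density $p$, and the $\omega_n$ are independent i.i.d. random seeds. The rule has *$s$ writes* if $\phi$ always has at most $s$ nonzero coordinates. It may read the whole state, and it may be tuned to $p$. Put $h(\theta)=\mathbf E\phi(\theta,x,\omega)$. The rule is *admissible* under the following conditions.

**(A1) Stability.** The function $\phi$ is bounded. There is a state $\theta^*$, with weights $w^*$, at which $\theta\mapsto\phi(\theta,\cdot,\cdot)$ is continuous in mean square. With $e=\theta-\theta^*$, we have $h(\theta)=-He+o(|e|)$, where the eigenvalues of $H$ have positive real parts.

**(A2) Calibration.** Let $u$ be bounded with $\int up=0$. For small $t$, the mean update under the density $(1+tu)p$ vanishes at some state $\theta^t$ whose weights are equiprobable for that density, and $\theta^t\to\theta^*$ as $t\to0$.

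**(A3) Root-$n$ consistency.** The rates $\eta_n>0$ are deterministic, tend to zero and have infinite sum. The sequence $n|e_n|^2$ is uniformly integrable.

Condition (A2) excludes rules that simply pull the weights toward a known answer. The rates need not be monotone. We define the *inefficiency* $\rho$ by

$$T=\limsup_{n\to\infty}2n\,\mathbf ED(w_n),\qquad \rho=\frac{T}{N-1}.\tag{3}$$

Below, $c$ and $C$ are positive absolute constants. Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$ and are continued by zeros.

## III. Lower bounds

The first lemma makes both halves of the heuristic precise. The update noise must be small, and yet the cell imbalances must push hard enough to move the cuts.

*Lemma 1:* Every admissible rule has $\rho\ge1$. Moreover, there are

- a number $\alpha>0$ with $\alpha\ge\liminf_n(\eta_1+\dots+\eta_n)/\ln n$,
- a subspace $Z\subset\mathbb R^{N-1}$ of codimension at most $m$,
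- a positive semidefinite operator $\Gamma$ on $\mathcal V$ with trace at most $T$,

for which the following holds. Let $\psi$ be the weight part of $\alpha\phi(\theta^*,x,\omega)$. Put $G=\mathbf E[\psi\xi^T]$, and define $\Phi:L^2\to\mathbb R^{N-1}$ by $\Phi u=\mathbf E[\psi u]$. Then

$$\sigma_{j+m}(A\Phi)\le 2T/j\qquad(j\ge1),\tag{4}$$

$$z^TG\Gamma G^Tz\ge\tfrac14|K^Tz|^2\qquad(z\in Z).\tag{5}$$

*Proof:* See Appendix A.

The proof is unaffected by a differentiable change of coordinates for the weights, provided $A$ is computed in the stored coordinates and remains invertible. The next lemma shows that (4) and (5) conflict when updates are sparse.

*Lemma 2:* Let an admissible rule have $s$ writes, with $m\le N/(200s)$. Suppose that $\sigma_j(K)\le6(N/j)^a$ for all $j$, where $a\in\{1,3/2\}$. Suppose also that at least $N/24$ diagonal entries of $G\Gamma G^T$ are at least $\kappa>0$. Then $\rho^3s^{2a+2}\ge c\kappa$.

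*Proof:* Put $\tau_i=\mathbf E[\mathbb 1_{\{\psi_i\ne0\}}\,\xi^T\Gamma\xi]$. By sparsity, $\sum_i\tau_i\le sT$. By the Cauchy–Schwarz inequality,

$$(G\Gamma G^T)_{ii}=\big|\mathbf E[\psi_i\,\Gamma^{1/2}\xi]\big|^2\le\tau_i\,\mathbf E\psi_i^2 .$$

Fewer than $N/48$ indices have $\tau_i>48sT/N$. Hence there is a set $I$ of at least $N/48$ indices on which

$$\mathbf E\psi_i^2\ge\gamma^2:=\frac{\kappa N}{48sT}.$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the Gram matrix of the functions $\psi_i/\|\psi_i\|_2$, $i\in I$. Their sum is $|I|$. At most $s$ of these functions are nonzero at any point, so $\mu_1\le s$. Also $\mu_j\le\sigma_j(\Phi)^2/\gamma^2$. Since $\Phi=K(A\Phi)$, the product inequality for singular values and (4) give

$$\sigma_{m+2j-1}(\Phi)\le\sigma_j(K)\,\sigma_{j+m}(A\Phi)\le12\,TN^aj^{-a-1}.$$

Take $j_0=\lfloor N/(400s)\rfloor$. The first $m+2j_0$ eigenvalues sum to at most $N/100$, so the others sum to at least $N/100$. Grouping the others in pairs yields

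$$\frac N{100}\le\frac{288\,T^2N^{2a}}{\gamma^2}\sum_{j>j_0}j^{-2a-2}\le\frac{CT^2s^{2a+1}}{\gamma^2N}.$$

Substituting $\gamma^2$ gives $\kappa N^3\le CT^3s^{2a+2}$. Finally, $T\le N\rho$. □

*Theorem 1:* For $k=1$, any tree and any regular density, every admissible rule with $s$ writes and $m$ spare registers satisfies

$$\rho^3s^4(m+1)\ge cN.$$

For each $k\ge2$ and each $N$, there is a regular density on $[0,1]^k$ for which the same bound holds on every tree with $N$ leaves.

*Proof:* Define $\nabla:\mathbb R^{N-1}\to\mathcal V$ by $(\nabla y)_l=y_l-y_{l-1}$, with $y_0=y_N=0$. We first show that, after reordering the cells and weights and rescaling each weight,

$$\tfrac12|\nabla^{-T}z|\le|K^Tz|\le2|\nabla^{-T}z|\qquad\text{for all }z.\tag{6}$$

These operations do not change the number of writes. For $k=1$, sort the cuts and multiply $w_i$ by $\sqrt N\,p(w_i^*)$. Then $A=\nabla$.

For $k\ge2$, take $p_\varepsilon\propto\exp\big(-\varepsilon^{-2}\sum_{j\ge2}(x_j-x_1)^2\big)$ on the cube. As $\varepsilon\to0$, this law tends to the uniform law on the diagonal, on which the tree acts as a scalar tree. The cell probabilities converge uniformly in $w$. The equiprobable weights therefore converge to those of the scalar tree, which are the distinct numbers $1/N,\dots,(N-1)/N$.

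The restriction of $p_\varepsilon$ to the hyperplane of a cut tends to a unit mass at the limiting diagonal point of that cut. This point lies on no other limiting cut, so a fixed neighborhood of it meets only the two cells adjacent there. Hence $A\to\sqrt N\,\nabla$. There are finitely many trees, so one small $\varepsilon$ gives (6) for all of them.

By (6),

$$\sigma_j(K)\le\frac1{\sin(\pi j/2N)}\le\frac Nj.$$

Since $\rho\ge1$, we may assume $s(m+1)\le N/200$. Put $\kappa=N/(50000(m+1))$ and $I=\{i:(G\Gamma G^T)_{ii}<\kappa\}$. We claim that $|I|<N/4$.

Suppose not, and let

$$g=\left\lfloor \frac N{16(m+1)}\right\rfloor\ge\frac N{32(m+1)}.$$

Divide the first $4(m+1)g$ elements of $I$ into consecutive groups $I_1,I_2,\dots$ of size $g$. Put $z_t=\mathbb 1_{I_{2t-1}}-\mathbb 1_{I_{2t}}$ for $1\le t\le2(m+1)$. The partial-sum sequences of the $z_t$ have disjoint supports. Each takes the values $1,\dots,g,\dots,1$, and so has squared norm at least $2g^3/3$, whereas $|z_t|^2=2g$.

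If the partial-sum sequence $(\sum_{i<l}z_i)_{l=1}^N$ of a vector $z$ has zero sum, it equals $-\nabla^{-T}z$. Impose this one linear condition, and the condition $z\in Z$, on the span of the $z_t$. There remains a subspace of dimension at least $m+1$, supported on $I$. On it, (5) and (6) give $z^TG\Gamma G^Tz\ge g^2|z|^2/48$. Therefore

$$\sum_{i\in I}(G\Gamma G^T)_{ii}\ge\frac{(m+1)g^2}{48}\ge\frac{N^2}{49152(m+1)}>N\kappa,$$

which contradicts the definition of $I$. The claim follows, and Lemma 2 with $a=1$ completes the proof. □

In particular, on these densities, no admissible rule with the storage and the $\log_2N$ writes of a balanced neural tree has $\rho$ below $cN^{1/3}/(\log N)^{4/3}$. Rule (1) itself can be much further from the batch value.

*Corollary 1:* For a balanced tree and the uniform density on $[0,1]$, rule (1) has $\rho\ge N/16$ for every learning rate sequence that makes it admissible.

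*Proof:* At the root, $|h_1|\le4|e_1|/N$. Hence

$$\mathbf Ee_{1,n+1}^2\ge(1-8\eta_n/N)\,\mathbf Ee_{1,n}^2 .$$

These moments are eventually positive, because the root moves at every step. They are $O(1/n)$ by (A3). Thus $\eta_1+\dots+\eta_n\ge(N/8-o(1))\ln n$, and $\alpha\ge N/8$.

For the $N/2$ lowest nodes, the functions $\sqrt{N/2}\,(\mathbb 1_{R(i)}-\mathbb 1_{L(i)})$ are orthonormal. The operator $\Phi$ sends the $i$th of them to $\alpha\sqrt{2/N}$ times the $i$th coordinate vector. Their images under $A\Phi$ are therefore orthogonal and have length $2\alpha$. Now (4) gives $2\alpha\le4T/N$, so $T\ge N^2/16$. □

One may try to escape Theorem 1 by storing something other than cut positions. A cut could be stored as a fraction of its parent's interval, or as an offset from a neighbor as in [8]. A single write then moves many cuts. In the worst case over densities, no fixed code removes the cube root.

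*Theorem 2:* Let $k=1$ and $m=0$. Let the sorted weights be $w=F(\theta)$, where $F$ is any $C^1$ diffeomorphism onto an open set containing $(j/N)_j$. There is a regular density on $[0,1]$, with values in $[1/2,3/2]$, for which every admissible rule changing at most $s$ coordinates of $\theta$ per sample satisfies $\rho^3s^5\ge cN$.

*Proof:* Choose $p_j\in\{1/2,1\}$ independently and uniformly. Let $p$ equal $p_j$ at $j/N$, equal $2-(p_{j-1}+p_j)/2$ at $(j-\frac12)/N$, and be linear in between. Then $w^*=(j/N)_j$, so $\theta^*$ does not depend on the choices. With $Y=(\sqrt N\,F'(\theta^*))^{-1}$,

$$K=Y\operatorname{diag}(1/p_j)\,\nabla^{-1}.$$

Row $j$ of $\nabla^{-1}$ has squared norm $\beta_j=j(N-j)/N$. Rescale the registers so that $\sum_jY_{ij}^2\beta_j=N$ for every $i$. Then

$$K=\tilde Y\operatorname{diag}(1/p_j)\,W,\qquad W=\operatorname{diag}\big(\sqrt{N/\beta_j}\big)\nabla^{-1},$$

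where $\tilde Y$ has unit rows. In particular, $\sigma_l(\tilde Y)\le\sqrt{N/l}$.

The matrix $(WW^T)^{-1}$ is similar to $N^{-2}\operatorname{diag}(j(N-j))\,\nabla^T\nabla$. The latter acts triangularly on the polynomials $j^l(N-j)$, $1\le l<N$, with diagonal entries $l(l+1)/N^2$. Hence $\sigma_l(W)\le N/l$. It follows that $\sigma_{2l-1}(K)\le2(N/l)^{3/2}$, and so $\sigma_j(K)\le6(N/j)^{3/2}$.

Each $1/p_j$ equals $3/2$ plus half a random sign. Thus row $K_i$ is a fixed vector plus a Rademacher sum of vectors, and

$$\mathbf E|K_i|^2\ge N/4,\qquad \mathbf E|K_i|^4\le3\big(\mathbf E|K_i|^2\big)^2 .$$

The Paley–Zygmund inequality gives $P(|K_i|^2\ge N/8)\ge1/12$. For some choice of the $p_j$, at least $(N-1)/12\ge N/24$ rows therefore have $|K_i|^2\ge N/8$. Since $m=0$, inequality (5) holds for all $z$. Lemma 2 applies with $\kappa=N/32$ and $a=3/2$. □

## IV. Matching rules

In this section the tree is balanced, $N=2^\ell$, and $\eta_n=1/n$. The following lemma, of a standard type [2, 3], reduces the analysis to linear filtering.

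*Lemma 3:* Assume that (A1) holds and that the states stay in a bounded set. Suppose the registers can be ordered so that:

- $H$ is lower triangular, with diagonal entries at least 1;
- for each $i$ and $\varepsilon>0$ there is $\varepsilon'>0$ such that $\operatorname{sgn}(e_i)h_i(\theta)\le-\varepsilon'$ whenever $|e_i|\ge\varepsilon$ and $|e_j|\le\varepsilon'$ for all $j<i$.

Then (A3) holds, and $n\mathbf E[e_ne_n^T]$ converges to the covariance of the stationary solution of

$$\mathcal De=-He+\zeta,\qquad\mathcal D=\frac d{dt}-\frac12 .\tag{7}$$

Here $\zeta$ is white noise whose intensity is the covariance of $\phi(\theta^*,x,\omega)$.

*Proof:* See Appendix B.

Let $d(i)$ be the depth of node $i$, the root having depth 0. Put $\delta_i=\frac12\big(P(L(i))-P(R(i))\big)$. Parseval's identity for the Haar basis gives $|b|^2=\sum_i2^{d(i)+2}\delta_i^2$. Under Lemma 3, therefore,

$$T=\sum_i2^{d(i)+2}\,\mathbf E\delta_i^2,\tag{8}$$

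where $\delta_i$ is now linearized and evaluated on the solution of (7).

### A. One write in any dimension

Let $q_d$, $0\le d<\ell$, be the probabilities proportional to $(d+1)^{-2}+(\ell-d)^{-2}$. Let $f_i=\partial P(L(i))/\partial w_i$ at $w^*$. For each sample, draw a depth $d$ from $q$. Update only the node $i$ at that depth on the search path, using

$$\phi_i=\frac{\lambda_i}{2f_iq_d}\big(\mathbb 1_{R(i)}-\mathbb 1_{L(i)}\big).\tag{9}$$

This is rule (1), thinned at random and given one gain per node.

*Theorem 3:* For every $k$, every balanced tree and every regular density, there are gains $\lambda_i\ge1$, depending on the density, for which rule (9) is admissible and $\rho\le CN^{1/3}$.

*Proof:* A weight outside the box can only move inward, so the states are bounded. The mean update is $h_i=-\lambda_i\delta_i/f_i$. It is continuous, depends only on $w_i$ and its ancestors, and is nonincreasing in $w_i$. Its derivative in $w_i$ at $w^*$ is $-\lambda_i$. Hence (A1) and the hypotheses of Lemma 3 hold. The mean update vanishes at the equiprobable weights of any density, which gives (A2). The gains are chosen, and (8) is bounded, in Appendix C. □

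By Theorems 1 and 3, the best inefficiency with $s=1$ and $m=0$, on the worst regular density, is of order $N^{1/3}$. The constants do not depend on the dimension.

### B. More writes and more memory

*Theorem 4:* Let $k=1$, let the tree be balanced and let $p$ be regular. For all $s\ge1$ and $m\ge0$, there is an admissible rule, tuned to $p$, with at most $s$ writes and at most $m$ spare registers, such that

$$\rho\le C\left[1+\left(\frac N{s^4(m+1)}\right)^{1/3}\right].$$

*Proof:* First let $p$ be uniform on $[0,1]$. Number the cuts by position, so that $w_j^*=j/N$, and put $w_0=0$, $w_N=1$. Let $j^-$ and $j^+$ index the ends of the interval of node $j$. Near $w^*$,

$$\delta_j=w_j-\tfrac12(w_{j^-}+w_{j^+}).$$

A displacement that is an affine function of the index on $[j^-,j^+]$ therefore leaves $\delta_j$ unchanged.

Let $r$ be the largest power of two with $2r-1\le s$ and $r\le N$. Let $M$ be the largest power of two with $M\le m+1$ and $Mr\le N$. Put $B=N/(Mr)$. Call a cut *coarse* if its index is a multiple of $N/M$, *middle* if it is any other multiple of $r$, and *fine* otherwise. We use $M-1$ spare registers for the weights $\tilde w_j$ of a second balanced tree with $M$ leaves, indexed like the coarse cuts.

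For each sample, choose one of four moves with equal probability, and let $\phi$ be four times its increment. A move concerning an empty class of cuts does nothing.

1. Update the second tree by (9), with all gains equal to a large number $\Lambda$.
2. At each coarse index, let $g_j$ be $\tilde w_j-w_j$ clipped to $[-1,1]$. Put $g_0=g_N=0$ and interpolate linearly. Choose one of the $N-1$ cuts uniformly, and give it the increment $(N-1)g_j$.
3. In the coarse cell containing the sample, update one middle cut by (9), with the depth probabilities and gains of Theorem 3 for $B$ leaves and uniform input. Extend this increment linearly to the $r-1$ fine cuts on each side, so that it vanishes at index distance $r$.
4. Use the increment $\frac12\sum_j(\mathbb 1_{R(j)}-\mathbb 1_{L(j)})\,t_j$, summed over the fine nodes on the search path. Here $t_j$ is the Faber–Schauder tent, with height 1 at $j$ and base $[j^-,j^+]$.

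Moves 1 and 2 are a form of iterate averaging [4, 5]. Each move writes at most $2r-1\le s$ registers. To keep the states bounded, discard any outward increment of a register already outside $[-1,2]$.

Order the registers from the top down, first in the second tree and then in the main tree. Before discarding, the mean increment of a register is its own restoring term plus a continuous function of earlier registers that vanishes at their targets. The restoring term has slope $-\Lambda$, $-\lambda_i$ or $-1$ at the target. Discarding only strengthens the inward drift. Thus (A1) and Lemma 3 apply. Under a nearby density, all mean increments vanish when both trees are equiprobable, which gives (A2).

Because of the linear interpolation, the three classes of $\delta_j$ obey separate equations in (7). Move 2 contributes no noise, since it vanishes at $\theta^*$. We bound the three contributions to (8).

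*Fine cuts.* We have $(\mathcal D+1)\delta_j=\zeta_j$, with noise intensity $2^{-d(j)}$. Hence $\mathbf E\delta_j^2=2^{-d(j)}$, and each fine cut contributes 4.

*Middle cuts.* In each coarse cell, the equations are those of Theorem 3 with $B$ leaves. The noise intensities are multiplied by $4/M$, and the coefficients in (8) by $M$. The $M$ cells together contribute at most $CMB^{4/3}$.

*Coarse cuts.* Write $w$ and $\tilde w$ for the deviations from the targets. Then $\delta=A_0w$, where $A_0$ is triangular with unit diagonal. Also $(\mathcal D+1)w=\tilde w$ and $(\mathcal D+\Lambda A_0)\tilde w=\Lambda\zeta$. The noise at depth $d$ has intensity $2^{-d}/q_d$, where $q$ now refers to the second tree. Therefore

$$\delta=(\mathcal D+1)^{-1}A_0(A_0+\mathcal D/\Lambda)^{-1}\zeta .$$

At frequency $y$, the operator $\mathcal D$ is multiplication by $\mathrm iy-\frac12$. The matrix $A_0(A_0+\mathcal D/\Lambda)^{-1}$ tends to the identity as $\Lambda\to\infty$. It is bounded uniformly in $y$ and $\Lambda\ge1$, because $A_0-I$ is nilpotent and $|1+\mathcal D/\Lambda|\ge\frac12$. By dominated convergence, $\mathbf E\delta_j^2\to2^{-d}/q_d$. For large $\Lambda$, the contribution is at most $5\sum_d2^d/q_d\le CM$.

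Altogether, $T\le C(N+MB^{4/3})$. If $B=1$, this is at most $CN$. Otherwise maximality gives $r>s/4$ and $M>(m+1)/2$, and the stated bound follows.

For a general regular $p$, rescale its support to $[0,1]$. Divide each increment of $w_j$ or $\tilde w_j$ by $p(w_j^*)$, and multiply the difference in move 2 by $p(w_j^*)$. The admissibility checks are unchanged. After each deviation is multiplied by $p(w_j^*)$, the linear system is the one just analyzed. □

## V. Conclusion

The small storage and sparse updates of the neural tree have a statistical price that no admissible rule avoids. For scalar input and balanced trees, the price has been determined up to absolute constants for every number of writes and spare registers. On uniform scalar input, rule (1) loses a factor of at least $N/16$. Suitable gains reduce this to order $N^{1/3}$ with a single write, and any further gain in order requires more writes or more memory when cut positions are stored.

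The results are asymptotic in the sample size, and the matching rules are tuned to the density. Constant learning rates and level-by-level schedules, such as the top-down scheme of [1], lie outside the class considered. For $k\ge2$, the hard density depends on $N$, and the sharp dependence on $s$ and $m$ remains open. We also do not know whether $s^5$ can be replaced by $s^4$ in Theorem 2.

## Appendix

### A. Proof of Lemma 1

Let $\Pi$ project the state onto the weights. Put

$$\phi^*=\phi(\theta^*,\cdot,\cdot),\quad Q=\mathbf E[\phi^*\phi^{*T}],\quad G_0=\mathbf E[\phi^*\xi^T],\quad \Theta=H^{-1}G_0 .$$

Constants implied by $O(\cdot)$ in Appendices A and B may depend on the rule.

*Calibration.* Apply (A2) with $u=\xi^Tv$, where $v\in\mathcal V$. The equation $h(\theta^t)+t\,\mathbf E[\phi(\theta^t,x,\omega)u]=0$ gives $\theta^t-\theta^*=t\Theta v+o(t)$. Equiprobability gives $b(\Pi\theta^t)+tv+o(t)=0$. Hence

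$$A\Pi\Theta=-I\quad\text{on }\mathcal V.\tag{10}$$

In particular, $Q\ne0$. The matrix $H+G_0A\Pi$ vanishes on the range of $\Theta$, which has dimension $N-1$. Its rank is therefore at most $m$. Let $Z$ be the orthogonal complement of the range of $\Pi(H+G_0A\Pi)$. Then

$$z^T\Pi H=-z^T\Pi G_0A\Pi\qquad(z\in Z).\tag{11}$$

*Second moments.* Put $\Sigma_n=n\mathbf E[e_ne_n^T]$, a bounded sequence. The ratio $|h(\theta)+He|/|e|$ is bounded and tends to zero with $e$. By (A3), $n\mathbf E|h(\theta_n)+He_n|^2\to0$. In the same way,

$$2n\,\mathbf ED(w_n)=\operatorname{tr}(A\Pi\Sigma_n\Pi^TA^T)+o(1).\tag{12}$$

Also, $\phi(\theta_n,x_n,\omega_n)-\phi^*(x_n,\omega_n)\to0$ in mean square. Expanding (2) therefore gives

$$\frac{\Sigma_{n+1}}{n+1}-\frac{\Sigma_n}n=-\frac{\eta_n}n\big(H\Sigma_n+\Sigma_nH^T+o(1)\big)+\eta_n^2\big(Q+o(1)\big).\tag{13}$$

Let $C_n=\mathbf E\big[e_n\sum_{t<n}\xi(x_t)^T\big]$. The sum has covariance $(n-1)I$ on $\mathcal V$, so the same estimates give

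$$C_{n+1}=(I-\eta_nH)C_n+\eta_n\big(G_0+o(1)\big).$$

By stability, there are a norm and an $\varepsilon>0$ such that $\|I-\eta H\|\le1-\varepsilon\eta$ for small $\eta$. Since $\sum\eta_n=\infty$, it follows that $C_n\to\Theta$. The Cauchy–Schwarz inequality gives $\Sigma_n\succeq C_nC_n^T$.

*Averaging over time.* Put $a_n=n\eta_n$, and write

$$\langle y\rangle_t=\frac{\sum_{n\le t}y_n/n}{\sum_{n\le t}1/n}.$$

Multiply (13) by $n$ and sum up to $t$. The left side becomes $O(1)-\sum_{n\le t}\Sigma_n/n$. Taking traces shows that $\langle a^2\rangle_t=O(1+\langle a\rangle_t)$. Since $\langle a\rangle_t^2\le\langle a^2\rangle_t$, both averages are bounded.

Pass to a subsequence on which $\langle a^2\rangle_t\to\alpha^2$ and the averages $\langle a^j\Sigma\rangle_t$ converge for $j=0,1,2$. Then

$$\lim\langle\Sigma\rangle+\alpha^2Q=H\lim\langle a\Sigma\rangle+\lim\langle a\Sigma\rangle H^T.$$

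If $\alpha=0$, this forces $\lim\langle\Sigma\rangle=0$, contrary to $\lim\langle\Sigma\rangle\succeq\Theta\Theta^T$. So $\alpha>0$, and also $\alpha\ge\liminf\langle a\rangle_t$. With $\Sigma^{(j)}=\lim\langle(a/\alpha)^j\Sigma\rangle$, we have

$$\Sigma^{(0)}+\alpha^2Q=\alpha\big(H\Sigma^{(1)}+\Sigma^{(1)}H^T\big).\tag{14}$$

Put $\Gamma_j=A\Pi\Sigma^{(j)}\Pi^TA^T$ and $X=\Pi\Sigma^{(0)}\Pi^T$. Each $\Gamma_j$ is positive semidefinite. Its trace is at most $T$, by (12) and because $\limsup\langle(a/\alpha)^j\rangle\le1$ along the subsequence. By (10), $X\succeq KK^T$. Hence $\Gamma_0\succeq I$, and $\rho\ge1$.

*The two inequalities.* Note that $G=\alpha\Pi G_0$ and $\Phi\Phi^*=\alpha^2\Pi Q\Pi^T$. For $z\in Z$, equations (11) and (14) give

$$z^TXz+\|\Phi^*z\|^2=-2\,\big(G^Tz\big)^TA\Pi\Sigma^{(1)}\Pi^Tz.\tag{15}$$

Bessel's inequality gives $|G^Tz|\le\|\Phi^*z\|$. Writing $z=A^Tv$ in (15), we obtain $\|\Phi^*A^Tv\|\le2|\Gamma_1v|$ on a subspace of $\mathcal V$ of codimension at most $m$. By the minimax principle,

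$$\sigma_{j+m}(A\Phi)\le2\sigma_j(\Gamma_1)\le2T/j,$$

which is (4).

Applying the Cauchy–Schwarz inequality inside the time averages bounds the right side of (15) by $2(z^TG\Gamma_2G^Tz)^{1/2}(z^TXz)^{1/2}$. Therefore

$$z^TG\Gamma_2G^Tz\ge\tfrac14z^TXz\ge\tfrac14|K^Tz|^2 .$$

This is (5) with $\Gamma=\Gamma_2$. □

### B. Proof of Lemma 3

We first show, by induction on $i$, that $P(|e_{i,n}|>2\varepsilon)$ decreases faster than every power of $n$, for each $\varepsilon>0$. Take $\varepsilon'$ from the hypothesis, and let $n'=\lceil n/J\rceil$ for a large constant $J$. Outside an event whose probability decreases that fast, two things hold:

- all earlier coordinates are within $\varepsilon'$ of their targets throughout $[n',n]$, by induction and a union bound;
- the martingale part of coordinate $i$ changes by at most $\varepsilon/2$ over each subinterval of $[n',n]$, by Azuma's inequality.

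Suppose that both hold and that $e_{i,n}>2\varepsilon$. If $e_{i,t}<\varepsilon$ for some $t\in[n',n]$, the drift is negative after the last such $t$. Then $e_{i,n}\le3\varepsilon/2+O(1/n')$, a contradiction for large $n$. If there is no such $t$, the total drift is at most $-\varepsilon'(\ln J-o(1))$. For large $J$, this contradicts the boundedness of the states. Negative errors are treated symmetrically.

Next we show, again by induction on $i$, that $\mathbf Ee_{i,n}^4=O(n^{-2})$. Treating the remainder in (A1) requires all coordinates at once, so we carry out the induction through a choice of scales. Multiply coordinate $i$ by $\varepsilon_0^{\,i}$. Since $H$ is lower triangular, a small $\varepsilon_0$ makes its off-diagonal entries as small as desired. In these coordinates, $e^Th(\theta)\le-\frac34|e|^2$ on a neighborhood of $\theta^*$. The complement of this neighborhood has negligible probability by the first step. Thus

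$$\mathbf E|e_{n+1}|^4\le\Big(1-\frac3n\Big)\mathbf E|e_n|^4+O(n^{-2})\,\mathbf E|e_n|^2+O(n^{-3})\le\Big(1-\frac5{2n}\Big)\mathbf E|e_n|^4+O(n^{-3}).$$

It follows that $\mathbf E|e_n|^4=O(n^{-2})$, which implies (A3). The derivation of (13) did not use (A2), so

$$\Sigma_{n+1}=\Sigma_n+\tfrac1n\Big(Q-(H-\tfrac12I)\Sigma_n-\Sigma_n(H-\tfrac12I)^T+o(1)\Big).$$

The eigenvalues of $H-\frac12I$ are positive. Hence $\Sigma_n$ converges to the solution of the corresponding Lyapunov equation, which is the stationary covariance of (7). □

### C. Choice of the gains in Theorem 3

Put $y_i=f_i(w_i-w_i^*)$. To first order,

$$\delta_i=y_i-\sum_jc_{ij}y_j,$$

where $j$ runs over the ancestors of $i$. Raising $y_j$ at unit rate adds mass at total rate 1 to the leaves on its left, and removes mass at total rate 1 from those on its right. Therefore

$$\sum_{i:\,d(i)=d}|c_{ij}|\le1\qquad\text{for each }d>d(j).\tag{16}$$

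Nothing else about the density will be used.

Equation (7) reads $\mathcal Dy_i=-\lambda_i\delta_i+\lambda_i\nu_d\zeta_i$. Here $d=d(i)$, the $\zeta_i$ are independent unit white noises, and $\nu_d^2=2^{-d}/(4q_d)$. From the definition of $q$,

$$q_d\ge\tfrac14\max\{(d+1)^{-2},(\ell-d)^{-2}\},\qquad \nu_d^2\le8\nu_{d+1}^2 .$$

*Decomposition.* Split $y_i=u_i+v_i$ into stationary parts, with

$$(\mathcal D+\lambda_i)u_i=\lambda_i\nu_d\zeta_i,\qquad(\mathcal D+\lambda_i)v_i=\lambda_i\sum_jc_{ij}y_j .$$

Then $\delta_i=u_i-\mathcal Dv_i/\lambda_i$, and the two terms are independent. Let $V_i$ be the standard deviation of $\mathcal Dv_i$. For $\lambda_i\ge1$,

$$\mathbf E\delta_i^2\le\lambda_i\nu_d^2+V_i^2/\lambda_i^2 .\tag{17}$$

The process $\mathcal Dv_i$ is obtained by passing $\sum_jc_{ij}(\mathcal Dv_j+\mathcal Du_j)$ through the filter with kernel $\lambda_i\exp(-(\lambda_i-\frac12)t)$, $t\ge0$. This kernel has integral at most $1+1/\lambda_i$ and squared $L^2$ norm at most $\lambda_i$.

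The $\mathcal Du_j$ are independent. Since $|\mathrm iy-\frac12|\le|\mathrm iy+\lambda_j-\frac12|$ for real $y$, the spectrum of $\mathcal Du_j$ is at most that of white noise of intensity $\lambda_j^2\nu_{d(j)}^2$. Hence

$$V_i\le\Big(1+\frac1{\lambda_i}\Big)\sum_j|c_{ij}|V_j+Y_i\sqrt{\lambda_i},\qquad Y_i^2=\sum_jc_{ij}^2\lambda_j^2\nu_{d(j)}^2 .$$

Put $X_i=\nu_d\lambda_i^{3/2}$. Young's inequality, the bound $\|\cdot\|_2\le\|\cdot\|_{3/2}$ for sequences, and $|c_{ij}|\le1$ give

$$Y_i\sqrt{\lambda_i}\le X_i+Y_i^{3/2}\nu_d^{-1/2}\le X_i+\sum_j|c_{ij}|\,2^{3(d-d(j))/4}X_j .$$

*The gains.* Working from the root downward, define

$$U_i=(1+2^{-d/6})\sum_j|c_{ij}|V_j+\sum_j|c_{ij}|\,2^{3(d-d(j))/4}X_j ,$$

which depends only on the ancestors of $i$. Choose $\lambda_i$ so that

$$X_i=q_dU_i+\nu_d2^{d/4}.$$

Then $\lambda_i\ge2^{d/6}$, and so $V_i\le U_i+X_i\le2X_i/q_d$. By (17), $\mathbf E\delta_i^2\le5\lambda_i\nu_d^2/q_d^2$. Equation (8) now gives

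$$T\le5\sum_i\lambda_i\,q_{d(i)}^{-3}.\tag{18}$$

*Their average size.* Let $\bar U_d$ and $\bar X_d$ be averages over the $2^d$ nodes at depth $d$. By (16),

$$\bar U_d\le(1+2^{-d/6})\sum_{t<d}2^{-(d-t)}(\bar U_t+\bar X_t)+\sum_{t<d}2^{-(d-t)/4}\bar X_t .$$

Put $M_d=1+\max_{t\le d}\bar U_t$ and $r_d=q_d+(d+1)2^{-d/4}$. Then $M_0=1$ and $\bar X_d\le r_dM_d$, so

$$M_d\le M_{d-1}\Big(1+2^{-d/6}+3\sum_{t<d}2^{-(d-t)/4}r_t\Big).$$

Since $\sum_dr_d\le C$, the product of these factors is bounded by an absolute constant. Hence $\bar X_d\le C$. By concavity, the average of $\lambda_i=(X_i/\nu_d)^{2/3}$ at depth $d$ is at most $(\bar X_d/\nu_d)^{2/3}\le C2^{d/3}$. Substituting in (18),

$$T\le C\sum_{d<\ell}(\ell-d)^6\,2^{4d/3}\le CN^{4/3}.$$

Dividing by $N-1$ gives $\rho\le CN^{1/3}$. □
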